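# Exact Step-Size Conditions for a Hybrid Projection Algorithm in Hilbert Spaces: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid projection algorithm of Qin, Cho and Kang seeks a common solution of an equilibrium problem, a fixed point problem and a variational inequality with an inverse-strongly monotone operator. We keep an upper bound on its step sizes $\lambda_n$ but allow them to tend to zero. In Hilbert spaces we find necessary and sufficient conditions for convergence on three classes of data. For all data the condition is $\sum\lambda_n^2=\infty$. For the unconstrained variational inequality alone it is $\sum\lambda_n=\infty$. For the unconstrained common solution problem it is an entropy condition, which for nonincreasing steps reads $\sum\lambda_n/\ln(n+1)=\infty$. The logarithm is needed already for a linear operator and a continuous quasi-nonexpansive mapping on $\mathbb R^4$. The three conditions, imposed on $\lambda_n^{q-1}$, remain sufficient in 2-uniformly convex Banach spaces with $q$-uniformly convex dual.

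**Key words:** Strong convergence; Shrinking projection method; Step size; Variational inequality; Quasi-$\phi$-nonexpansive mapping.

## 1 Introduction and Preliminaries

Throughout, $E$ is a real uniformly smooth Banach space with normalized duality mapping $J$, and $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Expanding both sides gives

$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle. \tag{1.1}$$

We assume that there are $\gamma>0$, $q\ge2$ and, for each $R>0$, a constant $c_R>0$ such that

$$\phi(x,y)\ge\gamma\|x-y\|^2\quad(x,y\in E),\qquad \phi(x,y)\ge c_R\|Jx-Jy\|^q\quad(\|x\|,\|y\|\le R). \tag{1.2}$$

These inequalities hold if $E$ is 2-uniformly convex and $E^*$ is $q$-uniformly convex [1, 15, 16]. In a Hilbert space $\gamma=1$ and $q=2$. In $L^p$ with $1<p\le2$ one can take $\gamma=p-1$ and $q=p/(p-1)$.

Let $C\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$. It is the unique point of $C$ with

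$$\langle v-\Pi_Cx,\,J\Pi_Cx-Jx\rangle\ge0,\quad\forall v\in C \tag{1.3}$$

(see [1]). In a Hilbert space it is the metric projection $P_C$.

We consider three problems on $C$. First, let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone, that is,

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Then $A$ is $1/\alpha$-Lipschitz. The set of $p\in C$ with $\langle v-p,Ap\rangle\ge0$ for all $v\in C$ is denoted by $VI(C,A)$.

Second, let $T:C\to C$ have closed graph and be quasi-$\phi$-nonexpansive. This means that its fixed point set $F(T)$ is nonempty and $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$, $x\in C$. In a Hilbert space we say quasi-nonexpansive.

Third, let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

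We write $EP(f)$ for the set of $p\in C$ with $f(p,\cdot)\ge0$.

By *data* we mean such $C,A,T,f$ with $\Omega=F(T)\cap EP(f)\cap VI(C,A)\ne\emptyset$, together with a point $x_0\in E$ and numbers $r_n$ with $\inf r_n>0$. Building on [5, 6, 18], Qin, Cho and Kang [12] proposed the algorithm

$$\begin{cases}
C_1=C,\quad x_1=\Pi_{C_1}x_0,\\
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\quad z_n=Ty_n,\\
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,z_n)\le\phi(v,y_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1.4}$$

Their convergence theorem is the following.

**Theorem 1** ([12, Theorem 4]). *Suppose that $\|Ax\|\le\|Ax-Ap\|$ for $x\in C$ and $p\in VI(C,A)$, and that $0<\beta\le\lambda_n\le c^2\alpha/2$, where $c$ is a convexity constant of $E$. Then $x_n\to\Pi_\Omega x_0$.*

A positive lower bound on the steps is customary in this subject. It appears in [5, 6, 18] and in the shrinking projection theorem of Takahashi, Takeuchi and Kubota [13]. Kimura and Takahashi [7] require the corresponding bound on relaxation parameters only along a subsequence. The standard estimate $\sum\|x_{n+1}-x_n\|^2<\infty$ for methods of this type [2] leads, in Hilbert spaces, to the sufficient condition $\sum\lambda_n^2=\infty$. In contrast, for small steps the Mann iteration needs only $\sum\lambda_n=\infty$ [4]. Corollaries 1–4 of [12] are stated with no lower bound at all. It is therefore natural to ask which step sizes really make (1.4) converge.

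The answer involves the following condition. Put $\kappa(h)=h\ln(e/h)$ for $0<h\le1$ and $\kappa(0)=0$. This function is increasing and concave. A *chain* is a finite sequence of indices $n_0<\dots<n_k$.

**Definition 1.** A positive sequence $\{\ell_n\}$ satisfies *condition* (E) if there is no pair, consisting of a strictly increasing sequence $\{t_n\}\subset[0,1]$ and a constant $B>0$, such that every chain satisfies

$$\sum_{i<k}\ell_{n_i}\le B\Big(1+\sum_{i<k}\kappa(t_{n_{i+1}}-t_{n_i})\Big). \tag{1.5}$$

The sum on the right is the Beurling–Carleson entropy used in function theory; see Korenblum [8].

For Hilbert spaces $H$ and steps $0<\lambda_n\le2\alpha$, we prove the following classification.

| Class of data | $x_n\to P_\Omega x_0$ throughout the class if and only if |
|---|---|
| all data | $\sum\lambda_n^2=\infty$ |
| $C=H$ | (E) holds; for nonincreasing steps, $\sum\lambda_n/\ln(n+1)=\infty$ |
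| $C=H$, $T=I$, $f=0$ | $\sum\lambda_n=\infty$ |

The logarithm arises as follows. Without constraints, the total depth of the cuts produced by $A$ is at most $\sum\langle x_n-x_{n+1},Ax_n\rangle$. This is a Riemann sum along a path of finite quadratic variation, the borderline case of Young's integration theory [17]. The rotational part of $A$ contributes a signed area, which can diverge logarithmically. We show that the cuts produced by $T$ can steer the iterates along such a path. We also show that the cuts produced by $A$ alone never do so (Theorem 2).

From now on we assume

$$0<\lambda_n\le2\alpha\gamma,\qquad\text{and we put}\qquad s_n=\phi(x_n,x_0)/(2\gamma).$$

The hypothesis $\|Ax\|\le\|Ax-Ap\|$ will not be needed; Nakajo [10] already dispensed with it in a related hybrid method. Our counterexamples do satisfy it.

We collect the tools in five lemmas.

**Lemma 1** ([12, 14]). *The set $\Omega$ is closed and convex. The point $u_n$ in (1.4) exists and is unique, and $\phi(p,u_n)\le\phi(p,z_n)$ for all $p\in EP(f)$.*

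The next lemma follows the argument of [12].

**Lemma 2.** *Algorithm (1.4) is well defined, $\{s_n\}$ is bounded, and*

$$\|x_m-x_n\|^2\le2(s_m-s_n),\quad m\ge n. \tag{1.6}$$

*The sequences $\{x_n\}$ and $\{y_n\}$ converge to the same point $\bar x\in F(T)\cap EP(f)$. If $\bar x\in VI(C,A)$, then $\bar x=\Pi_\Omega x_0$.*

*Proof.* The inequalities defining $C_{n+1}$ are affine in $v$, so each $C_n$ is closed and convex. By (1.3),

$$\langle v-y_n,\,Jy_n-Jx_n+\lambda_nAx_n\rangle\ge0,\quad\forall v\in C. \tag{1.7}$$

For $p\in VI(C,A)$ we have $\langle y_n-p,Ap\rangle\ge0$, and hence

$$\langle y_n-p,Ax_n\rangle\ge\alpha\|Ax_n-Ap\|^2-\|x_n-y_n\|\,\|Ax_n-Ap\|\ge-\frac{\|x_n-y_n\|^2}{4\alpha}.$$

Together with (1.1), (1.2) and (1.7), this gives

$$\phi(p,x_n)-\phi(p,y_n)\ge\Big(\gamma-\frac{\lambda_n}{2\alpha}\Big)\|x_n-y_n\|^2\ge0. \tag{1.8}$$

By Lemma 1 and induction, $\Omega\subset C_n$ for all $n$. Thus the iterates exist, and $\phi(x_n,x_0)\le\phi(p,x_0)$ for $p\in\Omega$.

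For $m\ge n$ we have $x_m\in C_n$. So (1.1) and (1.3) give $\phi(x_m,x_n)\le2\gamma(s_m-s_n)$, which implies (1.6). Hence $x_n$ converges to some $\bar x\in C$, and $\phi(x_{n+1},x_n)\to0$. Since $x_{n+1}\in C_{n+1}$, the points $y_n,z_n,u_n$ also converge to $\bar x$. The graph of $T$ is closed, so $T\bar x=\bar x$.

By (A2), $f(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jz_n\rangle\to0$. Thus $f(y,\bar x)\le0$ for all $y\in C$. For $v_t=\bar x+t(y-\bar x)$ with $0<t<1$, conditions (A1) and (A4) now give $0\le tf(v_t,y)$. By (A3), $\bar x\in EP(f)$. The last assertion follows from $\phi(\bar x,x_0)\le\phi(p,x_0)$ for $p\in\Omega$. □

**Lemma 3.** *Let $\ell_n>0$. If $\sum\ell_n/\ln(n+1)=\infty$, then (E) holds. For nonincreasing $\{\ell_n\}$ the converse is also true.*

*Proof.* Suppose that (1.5) holds for all chains. Put $N_j=2^{2^j}$ and $\sigma_j=t_{N_{j+1}}-t_{N_j}$, so that $\sum\sigma_j\le1$. Apply (1.5) to the chain of all integers from $N_j$ to $N_{j+1}$. By concavity of $\kappa$,

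$$\sum_{N_j\le n<N_{j+1}}\ell_n\le B\big(1+\kappa(\sigma_j)+\sigma_j\ln N_{j+1}\big)\le2B(1+\sigma_j\ln N_j).$$

Dividing by $\ln N_j=2^j\ln2$ and summing over $j$ gives $\sum\ell_n/\ln(n+1)<\infty$.

Conversely, let this series converge and let $\{\ell_n\}$ be nonincreasing. Choose $c>0$ so that the numbers $h_n=c\ell_n/\ln(n+1)$ have sum $1$. They decrease, so $h_n\le1/n$ and $\kappa(h_n)\ge h_n\ln(en)\ge c\ell_n$. Since $\kappa$ is increasing, (1.5) holds with $t_n=\sum_{j<n}h_j$ and $B=1/c$. □

The following is a weighted form of Young's estimate [17] at the critical exponent.

**Lemma 4.** *Let $\{t_n\}\subset[0,1]$ be strictly increasing and let $M\ge0$. Suppose that real numbers $I(n,m)$ satisfy $I(n,n)=0$ and*

$$I(n,l)+I(l,m)\le I(n,m)+M(t_m-t_n),\quad n\le l\le m.$$

*Then for every chain, with $h_i=t_{n_{i+1}}-t_{n_i}$,*

$$\sum_{i<k}I(n_i,n_{i+1})-I(n_0,n_k)\le3M\sum_{i<k}\kappa(h_i).$$

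*Proof.* Let $S=t_{n_k}-t_{n_0}\le1$. We prove by induction on $k$ the stronger bound $2M\sum_ih_i(1+\log_2(S/h_i))$. The case $k=0$ is trivial.

For $k\ge1$, choose $j$ such that $[t_{n_j},t_{n_{j+1}}]$ contains the midpoint of $[t_{n_0},t_{n_k}]$. Each of the chains $n_0,\dots,n_j$ and $n_{j+1},\dots,n_k$ spans a $t$-interval of length at most $S/2$. By induction,

$$\sum_{i<k}I(n_i,n_{i+1})\le I(n_0,n_j)+I(n_j,n_{j+1})+I(n_{j+1},n_k)+2M\sum_{i\ne j}h_i\log_2\frac S{h_i}.$$

The first three terms on the right sum to at most $I(n_0,n_k)+2MS$, and $S=\sum h_i$. □

For $u,v\in\mathbb C=\mathbb R^2$ put $\omega(u,v)=\langle iu,v\rangle=\operatorname{Im}(\bar uv)$. Lacunary series are the classical source of $1/2$-Hölder curves with divergent area. We need a version with a lower bound on every interval.

**Lemma 5.** *For each $\bar t\in[0,1]$ there are $1/2$-Hölder functions $w:[0,1]\to\mathbb C$ and $\zeta:[0,1]\to\mathbb R$ such that $w(\bar t)=0$ and*

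$$\zeta(t')-\zeta(t)-\omega(w(t),w(t'))\ge\kappa(t'-t),\quad 0\le t<t'\le1. \tag{1.9}$$

*Proof.* For $k\ge0$ let $w_k(t)=2^{-k/2}e^{-i2^kt}$, and put

$$w=\sum_kw_k,\qquad\zeta(t)=\sum_{k\ne l}\int_0^t\omega(w_k,\dot w_l)\,du.$$

For $k\ne l$ we have $|2^k-2^l|\ge2^{l-1}$. Direct integration over any interval therefore gives

$$\Big|\int\omega(w_k,\dot w_l)\,du\Big|\le4\cdot2^{-(k+l)/2}. \tag{1.10}$$

So both series converge absolutely.

Fix $t<t'$, and put $h=t'-t$ and $m_k=2^{-k/2}\min\{1,2^kh\}$. The oscillation of $w_k$ on $[t,t']$ is at most $2m_k$, and $\sum m_k=O(\sqrt h)$. Thus $w$ is $1/2$-Hölder. The left side of (1.9) equals

$$\sum_k2^{-k}\sin(2^kh)+\sum_{k\ne l}R_{kl},\qquad R_{kl}=\int_t^{t'}\omega\big(w_k(u)-w_k(t),\dot w_l(u)\big)\,du.$$

We claim that $|R_{kl}|\le6m_km_l$. If $2^lh\le1$, this follows from $\int_t^{t'}|\dot w_l|=m_l$. If $2^kh\le1$, the same argument applies after integration by parts, which gives $R_{kl}=\int_t^{t'}\omega(\dot w_k(u),w_l(t')-w_l(u))\,du$. In the remaining case $m_km_l=2^{-(k+l)/2}$, and the claim follows from (1.10). Hence $\sum|R_{kl}|=O(h)$.

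In the first sum, a term with $2^kh\le1$ equals $h+O(4^kh^3)$, and the other terms add up to $O(h)$. So the left side of (1.9) is $h\log_2(1/h)+O(h)$, uniformly in $t$. Since $\omega(w(t),w(t'))=O(\sqrt h)$, it follows that $\zeta$ is $1/2$-Hölder. Adding a large multiple of $t$ to $\zeta$ gives (1.9).

Finally, replace $w$ by $w-w(\bar t)$ and $\zeta$ by $\zeta-\omega(w(\bar t),w)$. This leaves the left side of (1.9) unchanged. □

## 2 Main Results

We begin with an inequality for cuts of arbitrary depths. It uses no monotonicity.

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $A:C\to X^*$ be $L$-Lipschitz, $L>0$. Let $\psi:X\to\mathbb R$ be continuous and Gâteaux differentiable, with*

$$\psi(v)\ge\psi(x)+\langle v-x,\psi'(x)\rangle+\tfrac12\|v-x\|^2,\quad\forall v,x\in X. \tag{2.1}$$

*Given numbers $\eta_n\ge0$, put $C_1=C$ and*

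$$x_n=\operatorname*{argmin}_{C_n}\psi,\qquad C_{n+1}=\{v\in C_n:\langle x_n-v,Ax_n\rangle\ge\eta_n\}.$$

*If $C_{N+1}\ne\emptyset$, then*

$$\sum_{n=1}^N\eta_n\le\frac{2\|Ax_1\|^2}{L}+7L\big(\psi(x_{N+1})-\psi(x_1)\big). \tag{2.2}$$

*Proof.* We attach to each $C_n$ a regularization path of Browder's type [3], and use the work of $A$ along this path as a potential.

First we construct the path. Let $t_0=1/(3L)$ and $0\le t\le t_0$. By (2.1), the mapping $v\mapsto\operatorname{argmin}_{C_n}\{\psi+t\langle\cdot,Av\rangle\}$ is a contraction of $C_n$ with constant $1/3$. Its fixed point $b_n(t)$ is the unique $b\in C_n$ satisfying

$$\langle v-b,\,\psi'(b)+tAb\rangle\ge0,\quad\forall v\in C_n. \tag{2.3}$$

In particular $b_n(0)=x_n$. Adding the inequalities (2.3) for $t$ and $t'$, we get

$$\tfrac23\|b_n(t')-b_n(t)\|^2\le(t'-t)\langle b_n(t)-b_n(t'),Ab_n(t')\rangle.$$

Taking $t'=0$ shows that $b_n$ is bounded, and then the same inequality shows that it is Lipschitz. As $X$ is reflexive, $b_n$ is differentiable almost everywhere, and

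$$\tfrac23\|\dot b_n\|^2\le-\langle\dot b_n,Ab_n\rangle.$$

Put

$$W_n(t)=-\int_0^t\langle\dot b_n,Ab_n\rangle\,du,\qquad g_n(t)=\langle x_n-b_n(t),Ax_n\rangle,\qquad\Lambda_n(t)=\int_0^t\|\dot b_n\|\,du.$$

The Cauchy–Schwarz inequality gives $\Lambda_n^2\le\frac32t_0W_n=W_n/(2L)$. Moreover,

$$|g_n(t)-W_n(t)|\le L\int_0^t\Lambda_n\dot\Lambda_n\,du=\tfrac L2\Lambda_n(t)^2\le\tfrac14W_n(t).$$

Therefore

$$\|b_n(t)-x_n\|^2\le\frac{W_n(t)}{2L},\qquad\tfrac34W_n(t)\le g_n(t)\le\tfrac54W_n(t). \tag{2.4}$$

Next we compare consecutive paths. Let $\tau_n=\psi(x_{n+1})-\psi(x_n)$, so that $\|x_{n+1}-x_n\|^2\le2\tau_n$. We claim that

$$\langle x_n-b_{n+1}(t),Ax_n\rangle=\eta_n\quad\Longrightarrow\quad W_{n+1}(t)\le2L\tau_n. \tag{2.5}$$

Indeed, the hypothesis and $x_{n+1}\in C_{n+1}$ give $\langle x_{n+1}-b_{n+1}(t),Ax_n\rangle\le0$. By (2.4),

$$\tfrac34W_{n+1}(t)\le\langle x_{n+1}-b_{n+1}(t),Ax_{n+1}-Ax_n\rangle\le\sqrt{L\tau_nW_{n+1}(t)},$$

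which proves (2.5). We now show that

$$\eta_n\le\tfrac54\big(W_n(t_0)-W_{n+1}(t_0)\big)+7L\tau_n. \tag{2.6}$$

*Case 1: $g_n(t_0)\ge\eta_n$.* Since $g_n(0)=0$, there is a largest $t^*\in[0,t_0]$ with $g_n(t^*)=\eta_n$. On $[t^*,t_0]$ we have $g_n\ge\eta_n$, that is, $b_n(t)\in C_{n+1}$. By uniqueness in (2.3), $b_{n+1}=b_n$ on this interval. Hence, by (2.4) and (2.5),

$$W_n(t_0)-W_{n+1}(t_0)=W_n(t^*)-W_{n+1}(t^*)\ge\tfrac45\eta_n-2L\tau_n,$$

and (2.6) follows.

*Case 2: $g_n(t_0)<\eta_n$.* Now $b=b_n(t_0)\notin C_{n+1}$. If $b_{n+1}(t_0)$ satisfied the new cut strictly, it would satisfy (2.3) for all nearby $v\in C_n$, and so for all $v\in C_n$ by convexity. It would then equal $b$, which is impossible. Thus (2.5) applies, and $W_{n+1}(t_0)\le2L\tau_n$.

Let $d=\|x_{n+1}-b\|$. Since $\psi(b)\ge\psi(x_n)$, inequalities (2.1) and (2.3) give

$$\tau_n\ge t_0\langle b-x_{n+1},Ab\rangle+\tfrac12d^2.$$

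Consequently

$$\langle b-x_{n+1},Ax_n\rangle\le3L\tau_n-\tfrac32Ld^2+Ld\big(d+\sqrt{2\tau_n}\big)\le4L\tau_n.$$

It follows that

$$\eta_n\le\langle x_n-x_{n+1},Ax_n\rangle\le g_n(t_0)+4L\tau_n\le\tfrac54W_n(t_0)+4L\tau_n.$$

With the bound on $W_{n+1}(t_0)$, this proves (2.6).

Finally, (2.4) gives $\frac34W_1(t_0)\le\|Ax_1\|\sqrt{W_1(t_0)/(2L)}$, so $W_1(t_0)\le\|Ax_1\|^2/L$. Summing (2.6) and using $W_{N+1}\ge0$ yields (2.2). □

We return to algorithm (1.4). Say that *the projection step is inactive* if $J^{-1}(Jx_n-\lambda_nAx_n)\in C$ for all $n$. This is automatic when $C=E$.

**Theorem 3.** *Let $E$ be uniformly smooth and satisfy (1.2). Consider (1.4) with any data and with $0<\lambda_n\le2\alpha\gamma$, and put $\ell_n=\lambda_n^{q-1}$. Then $x_n\to\Pi_\Omega x_0$ in each of the following cases:*

*(a) $\sum\ell_n^2=\infty$;*

*(b) the projection step is inactive and $\{\ell_n\}$ satisfies (E), as it does if $\sum\ell_n/\ln(n+1)=\infty$;*

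*(c) the projection step is inactive, $T=I$, $f=0$ and $\sum\ell_n=\infty$;*

*(d) the projection step is inactive, $A$ is the derivative of a real function, and $\sum\ell_n=\infty$.*

*Proof.* By Lemma 2 it suffices to show that $\bar x\in VI(C,A)$. Let $R$ bound the norms of all $x_n$ and $y_n$. By (1.1),

$$\phi(v,y_n)\le\phi(v,x_n)\iff\phi(x_n,y_n)\le2\langle x_n-v,Jx_n-Jy_n\rangle. \tag{2.7}$$

(a) Taking $v=x_{n+1}$ and using (1.2), we obtain $c_R\|Jx_n-Jy_n\|^{q-1}\le2\|x_{n+1}-x_n\|$. The right side is square summable by (1.6). Hence $\|Jx_n-Jy_n\|/\lambda_n\to0$ along a subsequence. Divide (1.7) by $\lambda_n$ and pass to the limit along this subsequence. This gives $\bar x\in VI(C,A)$.

In the other cases $Jx_n-Jy_n=\lambda_nAx_n$, so the cut (2.7) reads

$$\langle x_n-v,Ax_n\rangle\ge\eta_n,\qquad\eta_n=\frac{\phi(x_n,y_n)}{2\lambda_n}\ge\frac{c_R}2\,\ell_n\|Ax_n\|^q. \tag{2.8}$$

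We show that $A\bar x=0$. Suppose not. Then there is $\delta>0$ such that

$$\eta_n\ge\delta\ell_n\quad\text{for all large }n. \tag{2.9}$$

Put $L=1/\alpha$.

(b) Let $I(n,m)=\langle x_n-x_m,Ax_n\rangle$. These numbers are bounded, and $I(n,m)\ge\eta_n$ for every $m>n$, because $x_m\in C_{n+1}$. For $n\le l\le m$, inequality (1.6) gives

$$I(n,l)+I(l,m)-I(n,m)=\langle x_l-x_m,Ax_l-Ax_n\rangle\le L(s_m-s_n).$$

Apply Lemma 4 with $S=1+\sup s_n$, $t_n=(s_n+1-2^{-n})/S$ and $M=LS$. It shows that $\{\eta_n\}$ satisfies (1.5) for some $B$. By (2.9), so does $\{\ell_n\}$, with a larger $B$. This contradicts (E).

(c) Here $u_n=z_n=y_n$, so (2.8) is the only cut. The function $\psi=\phi(\cdot,x_0)/(2\gamma)$ satisfies (2.1). Theorem 2 gives $\sum\eta_n<\infty$, contrary to (2.9).

(d) If $A=G'$, then $G(x_{n+1})\le G(x_n)-\eta_n+\frac L2\|x_{n+1}-x_n\|^2$. Summation again gives $\sum\eta_n<\infty$, contrary to (2.9). □

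To prove necessity, we show that $T$ can prescribe the path of the iterates. A sequence $\{\xi_n\}$ has *finite quadratic variation* if $\sum_{i<k}\|\xi_{n_{i+1}}-\xi_{n_i}\|^2$ is bounded over all chains. Such a sequence is Cauchy.

**Lemma 6.** *Let $Q$ be a closed convex cone in a Hilbert space $H_0$, and let $A_0:Q\to H_0$ be 1-inverse-strongly monotone with $A_00=0$. Let $0<\lambda_n\le2$. Suppose that $\{\xi_n\}_{n\ge2}\subset Q$ has finite quadratic variation, that its limit $\bar\xi$ satisfies $A_0\bar\xi\ne0$, and that the points $\hat\xi_n=P_Q(\xi_n-\lambda_nA_0\xi_n)$ satisfy*

$$\|\xi_m-\hat\xi_n\|\le\|\xi_m-\xi_n\|,\quad2\le n<m. \tag{2.10}$$

*In $H=\mathbb R\times H_0$ put $C=\mathbb R\times Q$, $A(\rho,\xi)=(0,A_0\xi)$, $f=0$ and $x_0=0$. Then $VI(C,A)=A^{-1}(0)$, and there is a continuous quasi-nonexpansive $T:C\to C$ such that $\Omega\ne\emptyset$ and the iterates (1.4) converge to a point outside $VI(C,A)$.*

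*Proof.* If $p\in VI(C,A)$, then $\|Ap\|^2\le\langle p,Ap\rangle\le0$. Hence $VI(C,A)=A^{-1}(0)$.

First we choose the intended iterates. Let $V_n$ be the largest quadratic sum over chains in $\{2,\dots,n\}$. Then $\{V_n\}$ is bounded and $\|\xi_m-\xi_n\|^2\le V_m-V_n$ for $m>n$. Put

$$S=1+4\sup V_n,\qquad D=\sup\|\xi_n\|,\qquad R=\sqrt S+D.$$

For $n\ge2$ define

$$\sigma_n=4V_n+\varepsilon_n,\qquad\rho_n=\big(R^2+D^2+\sigma_n-\|\xi_n\|^2\big)^{1/2},\qquad x_n=(\rho_n,\xi_n).$$

Here $\varepsilon_n\in(1-2^{1-n},1-2^{-n})$ are chosen successively so that the $\rho_n$ are distinct. For $m>n$ we have $\|\xi_m-\xi_n\|\le\frac12\sqrt{\sigma_m-\sigma_n}$. Since $\rho_n\ge R$,

$$|\rho_m-\rho_n|\le\frac{\sigma_m-\sigma_n+2D\|\xi_m-\xi_n\|}{2R}\le\tfrac12\sqrt{\sigma_m-\sigma_n}.$$

Thus $\|x_m-x_n\|^2\le\sigma_m-\sigma_n=\|x_m\|^2-\|x_n\|^2$, which means that

$$\langle x_m-x_n,x_n\rangle\ge0,\quad m\ge n. \tag{2.11}$$

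Put $x_1=y_1=0$ and $y_n=(\rho_n,\hat\xi_n)$ for $n\ge2$, so that $y_n=P_C(x_n-\lambda_nAx_n)$ for all $n$. The $x_n$ converge to a point $\bar x$ with $A\bar x\ne0$. By (2.10), also $y_n\to\bar x$.

Next we define $T$. Let

$$K_n=\{v:\langle v-x_{n+1},x_{n+1}\rangle\ge0\},\qquad F=C\cap\bigcap_{n\ge1}K_n.$$

The set $F$ contains $\bar x$, by (2.11). It also contains the zero $(\rho,0)$ of $A$ for all large $\rho$. By (1.8) with $p=0$, we have $\|y_n\|\le\|x_n\|<\|x_{n+1}\|$. So $y_n\notin K_n$, and in particular $y_n\ne\bar x$.

The $y_n$ are distinct and converge to $\bar x$. We can therefore choose pairwise disjoint closed balls $U_n$, with centres $y_n$ and radii $\delta_n\to0$, such that $U_n\cap K_n=\emptyset$. Let $\mathcal R_n$ be the reflection in the boundary of $K_n$. For $x\in U_n\cap C$, the point $\mathcal R_nx$ is $x$ plus a positive multiple of $x_{n+1}$, so it lies in the cone $C$. Also $\|\mathcal R_nx-v\|\le\|x-v\|$ for $v\in K_n$. Define

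$$Tx=\Big(1-\frac{\|x-y_n\|}{\delta_n}\Big)\mathcal R_nx+\frac{\|x-y_n\|}{\delta_n}P_Fx\quad\text{on }U_n\cap C,$$

and $Tx=P_Fx$ on the rest of $C$.

Then $\|Tx-v\|\le\|x-v\|$ for $v\in F$. The inequality is strict unless $x\in F$ or $x$ is one of the $y_n$, and $Ty_n=\mathcal R_ny_n\ne y_n$. Hence $F(T)=F$, the mapping $T$ is quasi-nonexpansive, and $\Omega\ne\emptyset$. The balls accumulate only at $\bar x$, so $T$ is continuous at all other points. At $\bar x$ continuity follows from $\|Tx-\bar x\|\le\|x-\bar x\|$.

Finally, suppose that the algorithm has produced $x_1,\dots,x_n$. Since $u_j=z_j=\mathcal R_jy_j$ for $j\le n$,

$$C_{n+1}=C\cap\bigcap_{j\le n}\big(K_j\cap\{v:\|v-y_j\|\le\|v-x_j\|\}\big).$$

This set contains $x_{n+1}$ by (2.10) and (2.11). It lies in $K_n$, whose nearest point to $0$ is $x_{n+1}$. So the next iterate is $x_{n+1}$. □

**Theorem 4.** *Fix $\alpha>0$ and steps $0<\lambda_n\le2\alpha$. Consider (1.4) in real Hilbert spaces $H$, with $\alpha$-inverse-strongly monotone $A$.*

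*(a) $x_n\to P_\Omega x_0$ for all $H$ and all data if and only if $\sum\lambda_n^2=\infty$.*

*(b) $x_n\to P_\Omega x_0$ for all $H$ and all data with $C=H$ if and only if $\{\lambda_n\}$ satisfies (E). For nonincreasing steps this is equivalent to*

$$\sum_{n=1}^\infty\frac{\lambda_n}{\ln(n+1)}=\infty.$$

*If (E) fails, there is a counterexample with $H=\mathbb R^4$, $A$ linear, $T$ continuous and $f=0$.*

*(c) $x_n\to P_\Omega x_0$ for all $H$ and all data with $C=H$, $T=I$, $f=0$ if and only if $\sum\lambda_n=\infty$.*

*Proof.* Sufficiency is Theorem 3 with $\gamma=1$ and $q=2$. The statement on nonincreasing steps is Lemma 3. For necessity we may assume $\alpha=1$, after replacing $A$ by $\alpha A$ and $\lambda_n$ by $\lambda_n/\alpha$. Put $\chi(t)=\min\{\max\{t,0\},1\}$.

(c) Let $\sum\lambda_n<\infty$. Take $H=\mathbb R$, $A=\chi$ and $x_0=1+\sum\lambda_n$. Then $x_{n+1}=x_n-\lambda_n/2\ge1$ for all $n$, whereas $\Omega=(-\infty,0]$.

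(a) Let $\sum\lambda_n^2<\infty$. In a Hilbert space $H_0$ with orthonormal basis $e_0,e_1,\dots$ put

$$Q=\{\xi:\langle\xi,e_n-2e_1\rangle\le0\ \ \forall n\ge2\},\qquad a=\tfrac12e_0+\tfrac52e_1,\qquad A_0\xi=\chi\Big(\frac{\langle\xi,a\rangle}{\|a\|^2}\Big)a.$$

The operator $A_0$ is 1-inverse-strongly monotone, because $\chi$ is nondecreasing and 1-Lipschitz. For $n\ge2$ let

$$\xi_n=13e_0+\lambda_n\big(e_n+\tfrac12e_1-\tfrac12e_0\big)\in Q.$$

Since $\sum\|\xi_n-13e_0\|^2<\infty$, this sequence has finite quadratic variation. We have $\langle\xi_n,a\rangle\ge13/2=\|a\|^2$, so $A_0\xi_n=A_0\bar\xi=a\ne0$. Furthermore,

$$\xi_n-\lambda_na=(13-\lambda_n)e_0+\lambda_n(e_n-2e_1),$$

and $e_n-2e_1$ is an outer normal to $Q$ at every multiple of $e_0$. Hence $\hat\xi_n=(13-\lambda_n)e_0=\xi_n-\lambda_nd_n$, where $d_n=e_n+\frac12e_1+\frac12e_0$. For $m>n$,

$$\langle\xi_n-\xi_m,d_n\rangle=\lambda_n\ge\tfrac34\lambda_n=\tfrac12\lambda_n\|d_n\|^2.$$

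This is (2.10), and Lemma 6 provides the counterexample.

(b) Suppose that $\{\lambda_n\}$ satisfies (1.5) with $\{t_n\}$ and $B$. Take $w,\zeta$ from Lemma 5 with $\bar t=\lim t_n$, and put $v_n=\sqrt{2B}\,w(t_n)$ and $\zeta_n=B\zeta(t_n)$. Both sequences have finite quadratic variation, $v_n\to0$, and

$$\zeta_m-\zeta_n-\tfrac12\omega(v_n,v_m)\ge B\kappa(t_m-t_n),\quad m>n. \tag{2.12}$$

Let $\mu_n=\lambda_n\max\{1,|v_n|^2\}$, which equals $\lambda_n$ for large $n$. Define

$$\beta_m=\max\sum_{i<k}\big(\mu_{n_i}-B\kappa(t_{n_{i+1}}-t_{n_i})\big),$$

where the maximum is over all chains ending at $m$, including the one with $k=0$. By (1.5), $0\le\beta_m\le B'$ for some constant $B'$. Extending a chain by one index gives

$$\beta_m-\beta_n\ge\mu_n-B\kappa(t_m-t_n),\quad m>n. \tag{2.13}$$

We check that $\{\beta_n\}$ has finite quadratic variation. Fix a chain. By (2.13) and $\kappa(h)^2\le2h$, the squares of the negative increments sum to at most $2B^2$. Now select any $j$ of the increments. At most $j$ gaps lie between them, and their total $t$-length is at most $1$. Applying (2.13) on the gaps, we see that the selected increments sum to at most

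$$B'+Bj\kappa(1/j)=B'+B\ln(ej).$$

So the $j$-th largest positive increment is at most $(B'+B\ln(ej))/j$. These bounds are square summable and do not depend on the chain.

Choose a constant $P$ and then $\varepsilon\in(0,1]$ so that the numbers

$$p_n=P-\beta_n-\zeta_n-\tfrac14|v_n|^2$$

satisfy $p_n\ge1$ and $2\varepsilon p_n\le1$ for all $n$. On $Q=H_0=\mathbb R\times\mathbb C$ put

$$A_0(h,v)=\Big(\varepsilon h,\frac{1+i}2\,v\Big),\qquad\xi_n=\big(\sqrt{2p_n/\varepsilon},\,v_n\big).$$

The operator $A_0$ is linear and injective, and $\langle\xi,A_0\xi\rangle\ge\|A_0\xi\|^2$. The point $\xi_n$ is a Lipschitz function of $(\beta_n,\zeta_n,v_n)$, so $\{\xi_n\}$ has finite quadratic variation. Its limit is nonzero. Also,

$$\tfrac12\lambda_n\|A_0\xi_n\|^2=\tfrac12\lambda_n\big(2\varepsilon p_n+\tfrac12|v_n|^2\big)\le\mu_n.$$

Use the inequality $\langle u,u-u'\rangle\ge\frac12(\|u\|^2-\|u'\|^2)$ in both components, and then (2.12) and (2.13). For $m>n$ we obtain

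$$\begin{aligned}
\langle\xi_n-\xi_m,A_0\xi_n\rangle&\ge p_n-p_m+\tfrac14\big(|v_n|^2-|v_m|^2\big)-\tfrac12\omega(v_n,v_m)\\
&=\beta_m-\beta_n+\zeta_m-\zeta_n-\tfrac12\omega(v_n,v_m)\\
&\ge\mu_n\ge\tfrac12\lambda_n\|A_0\xi_n\|^2.
\end{aligned}$$

This is (2.10). Lemma 6 gives a counterexample with $C=H=\mathbb R^4$ and linear $A$. □

*Remark 1.* Theorem 4 has the following consequences, stated for $\alpha=1$.

(a) The steps $\lambda_n=1/n$ succeed for all unconstrained data in Hilbert spaces, but can fail under constraints.

(b) The steps $\lambda_n=1/(n\ln(n+1))$ always solve a consistent equation $Ax=0$ on $H$. They can fail once a compatible fixed point problem is added. By Theorem 3(d), this failure requires $A$ not to be a gradient.

(c) In all the counterexamples $A$ vanishes on $VI(C,A)$, so the hypothesis $\|Ax\|\le\|Ax-Ap\|$ holds. In particular, the example on the real line shows that Corollaries 1–4 of [12] need an additional condition on the steps. Theorem 1 is not affected.

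Theorem 2 also gives the exact condition for the shrinking projection method of [13] with a single mapping.

**Corollary 1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $S:C\to C$ be quasi-nonexpansive, and let $I-S$ be $L$-Lipschitz with $L>0$. For $0<\lambda_n\le1$ put $C_1=C$ and*

$$x_n=P_{C_n}x_0,\qquad y_n=(1-\lambda_n)x_n+\lambda_nSx_n,\qquad C_{n+1}=\{v\in C_n:\|v-y_n\|\le\|v-x_n\|\}.$$

*Then*

$$\sum_{n=1}^\infty\lambda_n\|x_n-Sx_n\|^2\le11L\operatorname{dist}(x_0,F(S))^2.$$

*If $\sum\lambda_n=\infty$, then $x_n\to P_{F(S)}x_0$. If $\sum\lambda_n<\infty$, this fails for some $x_0$ and some nonexpansive $S$ on $\mathbb R$.*

*Proof.* Each $C_n$ contains $F(S)$. Apply Theorem 2 with $A=I-S$, $\psi=\frac12\|\cdot-x_0\|^2$ and $\eta_n=\frac12\lambda_n\|Ax_n\|^2$. With $d=\operatorname{dist}(x_0,F(S))$ we have $\psi(x_n)\le d^2/2$ and $\|Ax_1\|\le Ld$. This gives the estimate.

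As in Lemma 2, $x_n$ converges to a point $\bar x$ with $\|\bar x-x_0\|\le d$. If $\sum\lambda_n=\infty$, the estimate forces $S\bar x=\bar x$, so $\bar x=P_{F(S)}x_0$. For the last assertion take $S=I-\chi$ and argue as in Theorem 4(c). □

Cuts of constant depth give a method of the level type, in the sense of Lemaréchal, Nemirovskii and Nesterov [9].

**Corollary 2.** *In Theorem 2, let $A$ be monotone, let $\Theta=\sup_C\psi-\inf_C\psi<\infty$, and take $\eta_n=\varepsilon>0$. Then $C_{N+1}=\emptyset$ for some*

$$N\le1+\frac{2\|Ax_1\|^2/L+7L\Theta}{\varepsilon},$$

*and some convex combination $\hat x$ of $x_1,\dots,x_N$ satisfies $\sup_{v\in C}\langle\hat x-v,Av\rangle<\varepsilon$.*

*Proof.* The bound on $N$ follows from (2.2). By (2.1), $C$ is bounded and hence weakly compact. So $C_{N+1}=\emptyset$ means that $\max_{v\in C}\min_{j\le N}\langle x_j-v,Ax_j\rangle<\varepsilon$. The minimax theorem gives convex weights $\theta_j$ with $\max_{v\in C}\sum\theta_j\langle x_j-v,Ax_j\rangle<\varepsilon$. By monotonicity, $\hat x=\sum\theta_jx_j$ has the required property. □

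The order $1/\varepsilon$ is that of Nemirovski's prox-method [11]. Here it is reached with one evaluation of $A$ per step and without knowledge of $L$, at the cost of keeping all the cuts.

*Remark 2.* Three questions are not settled here.

(1) For $T=I$, $f=0$ and an arbitrary constraint set in a Hilbert space, we have shown only that $\sum\lambda_n=\infty$ is necessary and that $\sum\lambda_n^2=\infty$ is sufficient.

(2) We do not know whether $T$ can be taken nonexpansive in the counterexamples for Theorem 4(a) and (b).

(3) We do not know whether the exponent $q-1$ in Theorem 3 is optimal when $q>2$.
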